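# SHARP Cannot Beat $\epsilon^{-4}$ Without Risking the Worst Action

Claude

*Autonomous unpublished manuscript*

## Abstract

The SHARP algorithm combines normalized steps with Hessian-corrected momentum. It finds an $\epsilon$-stationary policy from $O(\epsilon^{-3})$ trajectories, whereas the guarantee for REINFORCE is $O(\epsilon^{-4})$. On softmax bandits, however, REINFORCE also converges almost surely to the best action. We show that no power-law schedule gives SHARP both advantages. Let the learning rate and the momentum weight decay as $t^{-a}$ and $t^{-b}$, with $a,b\in(0,1)$. If $2a-b<1$, then with positive probability SHARP plays the worst action forever. This happens even with the exact value baseline, symmetric reward noise and polynomially growing batches. If $2a-b\ge1$, then SHARP needs $\Omega(\epsilon^{-4})$ trajectories in the worst case. The threshold is exact: for $2a-b>1$ we prove almost sure convergence to the best of two actions under symmetric log-concave noise. The failure comes from a drift that normalized momentum extracts from zero-mean noise.

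## 1 Introduction

Policy gradient methods are usually compared by the number of trajectories they need to reach an $\epsilon$-approximate first-order stationary point ($\epsilon$-FOSP) of the expected return $J$, meaning $\mathbb E\|\nabla J(\theta)\|\le\epsilon$. Variance reduction lowers this number from $O(\epsilon^{-4})$ to $O(\epsilon^{-3})$. SHARP (Salehkaleybar et al., 2022) attains the lower figure with two trajectories per iteration, no importance weights and an arbitrary initial learning rate.

A small gradient need not indicate a good policy. Under the softmax parameterization, the gradient vanishes near every deterministic policy, including the worst one. REINFORCE avoids these policies: on bandits with bounded rewards and distinct means, it converges almost surely to the best action for every constant learning rate (Mei et al., 2024). More aggressive methods can commit to a bad action, because positive rewards reinforce whichever action was sampled (Chung et al., 2021; Mei et al., 2021). For natural policy gradient, subtracting the value of the current policy removes this problem (Mei et al., 2022).

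It is therefore natural to ask whether SHARP, given a perfect baseline, can keep its rate and also be globally convergent. We show that it cannot, and we locate the boundary between the two properties.

- **Fast schedules commit.** If $2a-b<1$, any arm of a bandit can be played forever with positive probability (Theorem 1). This covers SHARP's own schedule $a=b=2/3$, for all of its constants, on every Bernoulli bandit with means in $(0,1)$.
- **The threshold is exact.** If $2a-b>1$, the same algorithm converges almost surely to the best of two arms under symmetric log-concave noise (Theorem 2).
- **The remaining schedules are slow.** If $2a-b\ge1$, the worst-case sample complexity is $\Omega(\epsilon^{-4})$ (Theorem 3).
- **Further variance reduction does not help.** All three results allow polynomially growing batches. The commitment also occurs when importance weights or gradient transport replace the Hessian correction (Remark 3).

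Section 2 fixes the setting, and Section 3 gives the mechanism and the results. Section 4 discusses earlier work, Section 5 treats concrete schedules, and Section 6 lists what remains open.

## 2 Preliminaries

### 2.1 Notations and problem definition

A bandit has $K\ge2$ arms. Arm $j$ returns a bounded random reward $R_j$ with mean $r_j$. The policy is $\pi_\theta(j)\propto e^{\theta(j)}$ for $\theta\in\mathbb R^K$, and $J(\theta)=\sum_j\pi_\theta(j)r_j$.

This is an MDP of horizon two whose second state records the reward. It satisfies the assumptions under which SHARP was analyzed: the rewards, $\nabla\log\pi_\theta$ and $\nabla^2\log\pi_\theta$ are bounded.

A trajectory is a pair $\tau=(j,R)$. Given a baseline $\beta(\theta)$, the estimators

$$
g(\tau;\theta)=(R-\beta(\theta))\frac{\nabla\pi_\theta(j)}{\pi_\theta(j)},\qquad
B(\tau;\theta)=(R-\beta(\theta))\frac{\nabla^2\pi_\theta(j)}{\pi_\theta(j)}
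\tag{1}
$$

are unbiased for $\nabla J(\theta)$ and $\nabla^2J(\theta)$. The choice $\beta=0$ gives the estimators of Salehkaleybar et al. We call $\beta=J$ the *value baseline*. When there are several initial states, it is the value of the observed state.

### 2.2 Normalized momentum with a second-order correction

We study SHARP with general exponents and batch sizes.

> **Algorithm 1** (SHARP with a power-law schedule)
>
> **Input:** $\theta_0$; constants $\eta_0>0$, $\alpha_0\in(0,1]$, $m_0\in\mathbb N$; exponents $a,b\in(0,1)$, $\mu\ge0$.
>
> Let $v_0$ be the average of $g$ over $m_0$ trajectories at $\theta_0$, and set $\theta_1=\theta_0+\eta_0v_0/\|v_0\|$. For $t=1,2,\dots$:
>
> 1. Set $\eta_t=\eta_0t^{-a}$, $\alpha_t=\alpha_0t^{-b}$ and $m_t=\lceil m_0t^\mu\rceil$.
> 2. Draw $\theta_t'$ uniformly from the segment $[\theta_{t-1},\theta_t]$.
> 3. Let $\bar g_t$ average $g$ over $m_t$ trajectories at $\theta_t$. Let $\bar B_t$ average $B$ over $m_t$ trajectories at $\theta'_t$.
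> 4. Set $v_t=(1-\alpha_t)\big(v_{t-1}+\bar B_t(\theta_t-\theta_{t-1})\big)+\alpha_t\bar g_t$.
> 5. Set $\theta_{t+1}=\theta_t+\eta_tv_t/\|v_t\|$.

If $v_t=0$, the previous direction is repeated. If $v_0=0$, the initial batch is redrawn.

The original algorithm has $a=b=2/3$ and $m_t=1$. Its analysis bounds the error $e_t=v_t-\nabla J(\theta_t)$ by

$$
\mathbb E\|e_t\|^2\le(1-\alpha_t)\mathbb E\|e_{t-1}\|^2+O(\alpha_t^2+\eta_t^2).
$$

For general exponents, this recursion and the ascent inequality of Salehkaleybar et al. (2022, Lemma 2) give

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla J(\theta_t)\|=O\big(T^{a-1}+T^{-b/2}+T^{b/2-a}\big).
\tag{2}
$$

We use (2) only for comparison.

## 3 Commitment in the SHARP Algorithm

Fix an arm $i$, and suppose that the other arms have equal initial logits. This holds for the uniform initial policy, and it always holds when $K=2$.

The *forced run* is Algorithm 1 with every draw made from arm $i$. Define

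$$
\mathbf d=\mathbf e_i-\frac1{K-1}\sum_{j\ne i}\mathbf e_j,\qquad
x_t=\langle\mathbf d,\theta_t\rangle,\qquad h_t=\|\mathbf d\|\eta_t,\qquad
q(x)=\frac{K-1}{e^x+K-1}.
$$

Write $q_t=q(x_t)$ and $q_t'=q(\langle\mathbf d,\theta_t'\rangle)$. Let $A_t$ and $A'_t$ be the averages of $R-\beta$ in the two batches of iteration $t$.

**Lemma 1.** *In the forced run, $\pi_{\theta_t}(i)=1-q_t$ and $v_t=u_tq_t\mathbf d$ for a scalar $u_t$. Moreover, $x_{t+1}=x_t+h_ts_t$, where $s_t\in\{-1,1\}$ and $s_tu_t\ge0$, and*

$$
u_t=(1-\alpha_t)\frac{q_{t-1}}{q_t}u_{t-1}+\alpha_tA_t-(1-\alpha_t)h_{t-1}s_{t-1}\frac{q_t'(1-2q_t')}{q_t}A_t'.
\tag{3}
$$

**Remark 1.** Equation (3) contains the mechanism. With the value baseline and small $q_t$, the terms $A_t$ and $A'_t$ are almost pure noise. However, the ratio $q_{t-1}/q_t$ exceeds one when $u_{t-1}>0$ and is below one when $u_{t-1}<0$. In both cases it increases $u_t$.

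In other words, motion toward a deterministic policy makes the new noise smaller, so that motion takes longer to reverse. Heuristically, the sign of $u_t$ acquires a bias of order $\min\{1,\eta_t/\alpha_t\}$. This bias does not depend on the size of the noise, because the step is normalized.

### 3.1 Convergence Analysis

We use two conditions on an arm $i$. All proofs are in the appendix.

**Assumption 1** (Regular noise). The variable $R_i-r_i$ has a symmetric log-concave density. Uniform and symmetrically truncated Gaussian noise are examples.

**Assumption 2** (Overlap). Both $\mathbb P(R_i>\max_jr_j)$ and $\mathbb P(R_i<\min_jr_j)$ are positive.

**Theorem 1.** *Let $2a-b<1$ and $\rho=\min\{1-a,\,1-2a+b\}$. Fix an arm $i$ with non-constant reward, and let the other arms have equal initial logits. Use the value baseline, or no baseline if $r_i=0$. Suppose that arm $i$ satisfies Assumption 1, or that $2a<3b+\mu$.*

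*Let $E_i$ be the event that Algorithm 1 only ever plays arm $i$ and that*

$$
1-\pi_{\theta_t}(i)\le K\exp\big(-t^\rho/\log^5t\big)\quad\text{for all large }t.
$$

*(a) Under Assumption 2, $\mathbb P(E_i)>0$.*

*(b) With or without Assumption 2, $\mathbb P(E_i)\to1$ as $\pi_{\theta_0}(i)\to1$.*

The rank of arm $i$ plays no role in this theorem. On the other side of the threshold, the conclusion is reversed.

**Theorem 2.** *Let $2a-b>1$, $K=2$ and $r_1>r_2$. Suppose that both arms have the same noise law and that it satisfies Assumption 1. With the value baseline, $\pi_{\theta_t}(1)\to1$ almost surely from every $\theta_0$.*

The schedules that escape Theorem 1 gain nothing from the second-order term in the worst case.

**Theorem 3.** *Fix a schedule with $2a-b\ge1$, and use the value baseline or no baseline. There is $c>0$ with the following property. For every $T\geq1$, there is a problem with $\theta\in\mathbb R$, whose rewards and first two log-policy derivatives are bounded by one, on which*

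$$
\mathbb E\min_{t\le T}|J'(\theta_t)|\ge cN^{-1/4},\qquad N=\sum_{t<T}m_t.
$$

**Corollary 1.** *Let $\mathcal M$ be the two-armed bandit with means $1/2$ and $0$, noise uniform on $[-1,1]$ and a uniform initial policy. Use the value baseline or no baseline. Every schedule in Algorithm 1 has at least one of the following defects:*

1. *It needs $\Omega(\epsilon^{-4})$ trajectories to guarantee an $\epsilon$-FOSP under the assumptions of SHARP.*
2. *With positive probability it converges to the worst policy of $\mathcal M$, so its expected regret is linear.*

**Remark 2.** With the value baseline, the exponent $4$ in Corollary 1 cannot be increased. Take $m_t=1$, $b=1/2$ and $a=3/4+\delta$ for a small $\delta>0$. Then (2) gives the rate $T^{-1/4+\delta}$, and Theorem 2 excludes the second defect.

There is a simple reason why the two thresholds agree. For $\eta_t\le\alpha_t$, the drift in Remark 1 accumulates to about $\sum_t\eta_t^2/\alpha_t$. The response to a weak gradient is proportional to $\sum_t\eta_t\sqrt{m_t/\alpha_t}$. By Cauchy–Schwarz, the response can be much larger than $\sqrt N$ only if the accumulated drift is large.

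**Remark 3.** For $b\le a$, Theorem 1 remains true if line 4 is replaced by any of the following updates.

- **Plain momentum:** $v_t=(1-\alpha_t)v_{t-1}+\alpha_t\bar g_t$.
- **Gradient transport:** the same update, with $\bar g_t$ sampled and evaluated at $\theta_t+\frac{1-\alpha_t}{\alpha_t}(\theta_t-\theta_{t-1})$.
- **Importance weights:** $v_t$ equals $(1-\alpha_t)v_{t-1}$ plus the batch average of
$$
(R-\beta(\theta_t))\,\frac{\nabla\pi_{\theta_t}(j)-(1-\alpha_t)\nabla\pi_{\theta_{t-1}}(j)}{\pi_{\theta_t}(j)}.
$$
In this last case, if $a=b$, we also require $\|\mathbf d\|\eta_0<\alpha_0$.

## 4 Related Work

Shen et al. (2019) introduced Hessian-aided variance reduction for policy gradient. Zhang et al. (2020) combined a randomly interpolated Hessian with momentum for Frank–Wolfe methods, and SHARP uses this estimator with normalized steps. The transport and importance-weighted updates of Remark 3 are used with normalization by Cutkosky and Mehta (2020), Fatkhullin et al. (2023) and Barakat et al. (2023).

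The exponent $3$ is optimal in stochastic oracle models (Arjevani et al., 2020) and in a black-box model of policy optimization (Paczolay et al., 2026). Global guarantees for momentum methods use further structure, such as a log-barrier or a non-degenerate Fisher matrix (Ding et al., 2022; Fatkhullin et al., 2023). Unregularized softmax policies have neither.

The closest results are those of Chung et al. (2021) and Mei et al. (2021). From them we take the idea of forcing one action and then bounding the probability of sampling it forever. Mei et al. prove that normalized policy gradient without momentum or baseline can fail. They also prove a trade-off between almost sure convergence and an optimality gap that decays faster than $1/t$.

In those failures, the sampled reward exceeds the baseline, so each forced update reinforces the action. Under the value baseline, the worst arm has negative expected advantage, and this mechanism is absent. Our trade-off also concerns a different quantity, the worst-case cost of stationarity. Table 1 summarizes the comparison.

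| Method | Baseline | Behavior on softmax bandits | Source |
|---|---|---|---|
| REINFORCE, any constant step | none | optimal almost surely | Mei et al. (2024) |
| Natural or normalized gradient | none | can commit | Mei et al. (2021) |
| Natural gradient, suitable steps | value | optimal almost surely | Mei et al. (2022) |
| SHARP, $2a-b<1$ | value | can commit | Theorem 1 |
| SHARP, $2a-b>1$ | value | optimal almost surely (two arms, regular noise) | Theorem 2 |

*Table 1: Global behavior of on-policy methods without regularization.*

Sign methods can also fail because the median of a stochastic gradient has the wrong sign (Karimireddy et al., 2019). That does not explain Corollary 1. At any fixed parameter of $\mathcal M$, a positively weighted average of gradient estimates has the correct sign with probability above $1/2$.

A drift toward regions of low noise is known for unnormalized SGD in supervised learning (Blanc et al., 2020; HaoChen et al., 2021). To our knowledge, neither the commitment caused by such a drift nor its threshold has been established for policy gradient.

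## 5 Examples

Consider any Bernoulli bandit with means in $(0,1)$, started from the uniform policy with the value baseline. Every arm satisfies Assumption 2, and SHARP's schedule satisfies $2a<3b$. Hence, for all $\eta_0$ and $\alpha_0$, each arm has a positive probability of being the only one ever played.

Table 2 applies the theorems to $\mathcal M$ with the value baseline and $m_t=1$.

| $(a,b)$ | Usual use of the schedule | Trajectories, by (2) | Algorithm 1 on $\mathcal M$ |
|---|---|---|---|
| $(2/3,\,2/3)$ | SHARP | $O(\epsilon^{-3})$ | can commit, $\rho=1/3$ |
| $(5/7,\,4/7)$ | gradient transport | $O(\epsilon^{-7/2})$ | can commit, $\rho=1/7$ |
| $(3/4,\,1/2)$ | plain momentum | $O(\epsilon^{-4})$ | boundary case, not decided |
| $(3/4+\delta,\,1/2)$ | – | $O(\epsilon^{-4/(1-4\delta)})$ | optimal almost surely |

*Table 2: Consequences for particular schedules.*

## 6 Conclusion

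Every power-law schedule that lets SHARP improve on $\epsilon^{-4}$ also lets reward noise drive it to the worst action. Neither an exact value baseline nor polynomially growing batches prevent this.

The lower bound concerns Algorithm 1, not all policy optimization methods. It does not cover regularization, optimistic baselines or adaptive schedules. We leave open the global behavior at $2a-b=1$ and the extension of Theorem 2 to more than two arms.

## Appendix

Let $\mathcal F_t$ be the history through iteration $t$, so that $\theta_{t+1}$ is $\mathcal F_t$-measurable. Positive constants $c,C$ may depend on the schedule, $K$ and the reward laws. They do not depend on time or on $\theta_0$. The symbol $\asymp$ means equality up to such constants. Put

$$
\nu=\frac{1-2a+b}2,\qquad \kappa_t=\min\Big\{1,\frac{\eta_t}{\alpha_t}\Big\},\qquad
w_t=\Big\lceil\frac{\log^2t}{\alpha_t}\Big\rceil,\qquad
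\Pi_{k,t}=\prod_{j=k+1}^t(1-\alpha_j).
$$

The *window* of $t$ is $I_t=\{t-w_t+1,\dots,t\}$. Since $w_t=o(t)$, the values $\eta_k,\alpha_k,m_k$ on $I_t$ are comparable to their values at $t$. For large $t$,

$$
\Pi_{t-w_t,t}\le e^{-\log^2t},\qquad
\sum_{k\in I_t}\Pi_{k,t}\asymp\sum_{k\in I_t}\Pi_{k,t}^2\asymp\frac1{\alpha_t}.
\tag{4}
$$

Also, $\Pi_{k,t}\asymp1$ when $t-k\le2/\alpha_t$. Lemmas 2–4 are in Appendix E.

## A Proofs of Lemma 1 and Theorem 1

**Step 1: proof of Lemma 1.** When the logits of the arms other than $i$ are equal, $\pi_\theta(i)=1-q$ and $\nabla\pi_\theta(i)=q(1-q)\mathbf d$. We also have $dq/dx=-q(1-q)$. Thus a displacement $\Delta\theta$ parallel to $\mathbf d$ satisfies

$$
\frac{\nabla^2\pi_\theta(i)\,\Delta\theta}{\pi_\theta(i)}=-q(1-2q)\langle\mathbf d,\Delta\theta\rangle\,\mathbf d.
$$

By induction, every $v_t$ is parallel to $\mathbf d$, and the other logits remain equal. Dividing line 4 of the algorithm by $q_t$ gives (3). ∎

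Steps 2–5 concern the forced run.

**Step 2: a one-sided recursion.** Since $q$ is decreasing and $s_{t-1}u_{t-1}\ge0$, we have $(q_{t-1}/q_t)u_{t-1}\ge u_{t-1}$. The other terms of (3) are bounded, because $|d\log q/dx|\le1$. Hence

$$
u_t\ge-Ct\qquad(t\ge1).
\tag{5}
$$

Call $t$ *deep* if $q_t\le t^{-3-\mu}$. This event belongs to $\mathcal F_{t-1}$. At a large deep time, $-d\log q/dx\ge1/2$ between $x_{t-1}$ and $x_t$. So $q_{t-1}/q_t\ge1+\eta_t/4$ if $s_{t-1}=1$, and $q_{t-1}/q_t\le1-\eta_t/4$ otherwise.

Both baselines satisfy $|r_i-\beta|\le Cq$. Let $\bar\xi_t,\bar\xi'_t$ be the two batch averages of $R-r_i$. At large deep times, (3) therefore gives

$$
u_t\ge(1-\alpha_t)\big(u_{t-1}+\delta_t|u_{t-1}|\big)+N_t+P_t,\qquad \delta_t=\frac{\alpha_t\kappa_t}8,
\tag{6}
$$

where

$$
N_t=\alpha_t\bar\xi_t-(1-\alpha_t)h_{t-1}s_{t-1}\bar\xi'_t,\qquad
P_t=\zeta_t\bar\xi'_t+O(t^{-3-\mu}).
$$

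The coefficient $\zeta_t$ is determined before the rewards of iteration $t$ are drawn. It is $O(\eta_t^2)$, and we only use

$$
|\zeta_t|\le C\eta_t\,t^{-\min\{a,1-a\}}.
\tag{7}
$$

At times that are not deep, define $N_t$ by the same formula and set $P_t=0$. Let

$$
\sigma_t=\frac{\alpha_t+\eta_t}{\sqrt{\alpha_tm_t}},\qquad
\ell_t=\kappa_t\sigma_t\asymp\frac{\eta_t}{\sqrt{\alpha_tm_t}}.
$$

The term $N_t$ is a sum of at most $2m_t$ martingale differences, each bounded by $C(\alpha_t+\eta_t)/m_t$. Their conditional variances are deterministic and sum to order $\alpha_t\sigma_t^2$.

**Step 3: the term $\delta_t|u_{t-1}|$ accumulates.** Fix a large $n$ and condition on $\mathcal F_n$. All estimates below are uniform in this history. Starting from $z_n=u_n$ and $p_n=0$, define

$$
z_t=(1-\alpha_t)z_{t-1}+N_t,\qquad p_t=(1-\alpha_t)p_{t-1}+P_t,\qquad D_t=u_t-z_t-p_t.
$$

By (4) and (7), the squared increment bounds of the martingale part of $p_t$ sum to at most $C\ell_t^2t^{-2\min\{a,1-a\}}$. The remaining part of $p_t$ is $O(t^{-2-\mu})$, whereas $\ell_t\ge ct^{-1-\mu/2}$. Azuma's inequality and a union bound show that, with probability $1-o(1)$ as $n\to\infty$,

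$$
|p_t|\le\ell_t/\log^5t\qquad\text{for all }t\ge n.
\tag{8}
$$

Put $n'=n+w_{2n}$, so that $t-w_t\ge n$ for all $t\ge n'$. Fix such a $t$, and let $W=\lfloor1/\alpha_t\rfloor$ and $L=\lfloor W/\log^2t\rfloor$. The interval $[t-W,t-1]$ contains $\lfloor\log^2t\rfloor$ disjoint blocks of length $L$. For a block $\{j+1,\dots,j+L\}$,

$$
\sum_{k=j+1}^{j+L}z_k=y+X,\qquad X=\sum_{l=j+1}^{j+L}\Big(\sum_{k=l}^{j+L}\Pi_{l,k}\Big)N_l,
$$

where $y$ is $\mathcal F_j$-measurable.

Given $\mathcal F_j$, the variable $X$ is centered with variance $V\asymp L^3\alpha_t\sigma_t^2$. Azuma's inequality bounds its fourth moment by $CV^2$. Thus $y+X$ has second moment $y^2+V$ and fourth moment at most $C(y^2+V)^2$. By the Paley–Zygmund inequality, $|y+X|\ge\sqrt V/2$ with conditional probability at least $c$.

The probability that this fails in every block is at most $e^{-c\log^2t}$, which is summable. So, with probability $1-o(1)$,

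$$
\sum_{k=t-W}^{t-1}|z_k|\ge\frac{c\,\sigma_t}{\alpha_t\log^3t}\qquad\text{for all }t\ge n'.
\tag{9}
$$

Assume (8) and (9), and suppose that every time in $(n,t]$ is deep. Then (6) gives $D_k\ge0$ for $n\le k\le t$. Using $|u_k|\ge|z_k|-|p_k|-D_k$, it also gives

$$
D_k\ge(1-\alpha_k)\Big[(1-\delta_k)D_{k-1}+\delta_k\big(|z_{k-1}|-|p_{k-1}|\big)\Big].
$$

Unroll this over the last $W$ steps. Since $\delta_k\le\alpha_k$, all products of the contraction factors lie in $[c,1]$. Hence

$$
D_t\ge c\ell_t/\log^3t-C\ell_t/\log^5t.
$$

Let $\hat z_t=\sum_{k\in I_t}\Pi_{k,t}N_k$. By (5) and the boundedness of $N_k$, we have $z_{t-w_t}\ge-Ct$. So (4) gives $z_t\ge\hat z_t-Cte^{-\log^2t}$. For large $n$, we conclude that

$$
u_t\ge\hat z_t+\ell_t/\log^4t\qquad\text{if }t\ge n'\text{ and all times in }(n,t]\text{ are deep.}
\tag{10}
$$

**Step 4: the sign is biased.** Set $\hat s_t=1$ if $\hat z_t>-\ell_t/\log^4t$, and $\hat s_t=-1$ otherwise. Whenever (10) applies, $s_t\ge\hat s_t$. We claim that

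$$
\mathbb E[\hat s_t\mid\mathcal F_{t-w_t}]\ge c\kappa_t/\log^4t.
\tag{11}
$$

By (4), the conditional standard deviation of $\hat z_t$ is of order $\sigma_t$.

Under Assumption 1, multiplying fresh noise by the predictable sign $s_{k-1}$ preserves its law and its independence from the past. Thus $\hat z_t$ is a linear combination of independent symmetric log-concave variables that are independent of $\mathcal F_{t-w_t}$. Lemma 3 gives (11).

Otherwise, $2a<3b+\mu$. Divide $\hat z_t$ by $(\alpha_t+\eta_t)/m_t$. The result is a sum of $O(w_tm_t)$ bounded martingale differences, with deterministic conditional variances of total order $m_t/\alpha_t$. By Lemma 4, its conditional distribution function is within $C\sqrt{\alpha_t/m_t}\log^3t$ of the centered Gaussian one with the same variance. The condition $2a<3b+\mu$ makes this error $o(\kappa_t/\log^4t)$, and (11) follows.

**Step 5: the forced run escapes.** We have $0<\nu<\rho$, because $2a-b<1$ and $b<1$. Choose $\nu'\in(\nu,\rho)$. Apply Lemma 2 and Markov's inequality on the blocks $[2^jn,2^{j+1}n)$. With probability $1-o(1)$,

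$$
\Big|\sum_{k=n'}^t\eta_k\big(\hat s_k-\mathbb E[\hat s_k\mid\mathcal F_{k-w_k}]\big)\Big|\le Ct^{\nu'}\qquad\text{for all }t\ge n'.
\tag{12}
$$

Suppose that $x_n\ge\eta_0n^{1-a}/2$ and that (8), (9) and (12) hold. Between times $n$ and $n'$, the iterate moves by $O(n^{b-a}\log^2n)=o(n^{1-a})$. If all times in $(n,t]$ are deep, then for large $n$,

$$
x_{t+1}\ge\frac{\eta_0}4n^{1-a}+c\sum_{k=n'}^t\frac{\eta_k\kappa_k}{\log^4k}-Ct^{\nu'}\ge\frac{(t+1)^\rho}{\log^5(t+1)}.
$$

For $t\le4n$, the last inequality follows from the first term, since $\nu'<\rho\le1-a$. For $t>4n$, it follows from the sum over $k\ge t/2$, since $\eta_k\kappa_k\asymp k^{\rho-1}$.

This bound makes $t+1$ deep, so the induction continues. We have shown that, uniformly on the event $\{x_n\ge\eta_0n^{1-a}/2\}$,

$$
\mathbb P\big(x_t\ge t^\rho/\log^5t\ \text{ for all }t>n\ \big|\ \mathcal F_n\big)=1-o(1).
\tag{13}
$$

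**Step 6: the actual run.** Couple the two runs by giving them the same interpolation variables and the same rewards of arm $i$. Select the actions of the actual run with independent uniform variables. Given the forced run, the two runs agree forever with probability

$$
\prod_{\text{draws}}(1-q),
\tag{14}
$$

where $q$ is evaluated at the parameter of each draw. On the event in (13), we have $\sum_tm_t(q_t+q'_t)<\infty$, so (14) is positive.

For part (a), both baselines lie in $[\min_jr_j,\max_jr_j]$. By Assumption 2, each batch average of $R-\beta$ can take either sign. So with positive probability, for all $t<n$, we have $A_t>0$ and the last term of (3), including its minus sign, is nonnegative. Then $u_t>0$ throughout, and

$$
x_n=x_0+\sum_{t<n}h_t\ge\eta_0n^{1-a}/2
$$

for large $n$. Equations (13) and (14) prove (a).

For part (b), first choose $n$ so large that the error in (13) and the sum $\sum_{t>n}m_t\exp(-t^\rho/\log^5t)$ are as small as desired. Then let $x_0\to\infty$. The condition on $x_n$ eventually holds surely, and the factors of (14) up to time $n$ tend to one. Bounding the remaining factors by $\prod(1-q)\ge1-\sum q$ proves (b). ∎

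## B Proof of Theorem 2

Here $a>b$, so $\kappa_t=\eta_t/\alpha_t$ for large $t$, and $\kappa_t\to0$ polynomially. Write

$$
x=\theta(1)-\theta(2),\qquad \pi(x)=\frac1{1+e^{-x}},\qquad f=\pi(1-\pi),\qquad \Delta=r_1-r_2.
$$

Generate a draw at $x$ from a uniform variable $U$ on $[0,1]$ and an independent noise variable $\xi$. Put

$$
Y=\mathbf 1\{U\le\pi(x)\}-\pi(x),\qquad G=\xi Y+\Delta Y^2.
$$

Then $g=G\cdot(1,-1)$. Moreover, $\mathbb EG=\Delta f(x)$ and $\mathbb E|G|+\mathbb EG^2\le Cf(x)$.

Writing $v_t=y_t(1,-1)$ and $h_t=\sqrt2\eta_t$, we have $x_{t+1}=x_t+h_ts_t$, where $s_t\in\{-1,1\}$ and $s_ty_t\ge0$. With $\chi_t=(1-\alpha_t)h_{t-1}/\alpha_t$, the estimators (1) give

$$
y_t=(1-\alpha_t)y_{t-1}+\alpha_t\Big[\bar G_t+\chi_ts_{t-1}\big(1-2\pi(x'_t)\big)\bar G'_t\Big].
\tag{15}
$$

Primes refer to the Hessian batch. Note that $\chi_t\asymp\kappa_t$ for large $t$.

**Step 1: old momentum is negligible.** Since $|d\log f/dx|\le1$,

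$$
\mathbb E\frac{|y_t|}{f(x_t)}\le(1-\alpha_t)e^{h_{t-1}}\,\mathbb E\frac{|y_{t-1}|}{f(x_{t-1})}+C\alpha_t.
$$

As $h_{t-1}=o(\alpha_t)$, these expectations are bounded. By Markov's inequality and Borel–Cantelli, almost surely $|y_t|\le t^2f(x_t)$ for all large $t$.

Fix a large $t$ and put $n=t-w_t$. Condition on a history $\mathcal F_n$ with $|y_n|\le t^2f_n$, where $f_n=f(x_n)$. All parameters used in $I_t$ are within $\varepsilon=C\kappa_t\log^2t$ of $x_n$. So $\pi$ and $1-\pi$ change by factors $1+O(\varepsilon)$ over the window.

Unrolling (15) gives

$$
y_t=\Pi_{n,t}y_n+\sum_{k\in I_t}\sum_{l\le m_k}\lambda_k\Big[G_{k,l}+\chi_ks_{k-1}\big(1-2\pi(x_k')\big)G'_{k,l}\Big],\qquad \lambda_k=\frac{\Pi_{k,t}\alpha_k}{m_k}.
\tag{16}
$$

Here $\sum_{k,l}\lambda_k=1-\Pi_{n,t}$ and $\lambda_k\le C\alpha_t/m_t$.

**Step 2: both arms are sampled often.** Suppose that $f_n\ge(\alpha_t/m_t)\log^4t$. The first term of (16) is $o(f_n)$, and the conditional means of the other terms sum to $(1+o(1))\Delta f_n$. The centered terms are bounded by $C\alpha_t/m_t$ and have total conditional variance at most $Cf_n\alpha_t/m_t$. Freedman's inequality (Lemma 4) gives

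$$
\mathbb P(s_t=-1\mid\mathcal F_n)\le e^{-cf_nm_t/\alpha_t}\le t^{-2}.
\tag{17}
$$

**Step 3: one arm is rare.** Suppose instead that $f_n<(\alpha_t/m_t)\log^4t$. For every draw in the window, let

$$
\tilde Y=\mathbf 1\{U\le\pi(x_n)\}-\pi(x_n).
$$

The indicators in $Y$ and $\tilde Y$ agree unless $|U-\pi(x_n)|\le C\varepsilon f_n$. Let $\mathcal U$ be the event that no draw has $U$ in this interval. There are $O(w_tm_t)$ draws, so $\mathbb P(\mathcal U^c)\le C\varepsilon\log^6t$. On $\mathcal U$, we have $Y=(1+O(\varepsilon))\tilde Y$.

Since $f_n$ is small, $|1-2\pi(x'_k)|\ge1/2$. Since also $w_t/t=O(\varepsilon)$,

$$
\chi_k|1-2\pi(x_k')|=(1+O(\varepsilon))\chi,\qquad \chi:=\chi_t|1-2\pi(x_n)|\in(0,1).
$$

Define $\xi''_{k,l}=-\operatorname{sign}\big(s_{k-1}(1-2\pi(x'_k))\big)\,\xi'_{k,l}$. Then

$$
s_{k-1}\big(1-2\pi(x_k')\big)G'_{k,l}\ge-|1-2\pi(x_k')|\big(\xi''_{k,l}Y'_{k,l}+\Delta (Y'_{k,l})^2\big).
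$$

Given all action and interpolation variables in the window, the sign in the definition of $\xi''_{k,l}$ depends only on earlier noise. By symmetry, the variables $\xi_{k,l}$ and $\xi''_{k,l}$ are therefore i.i.d. and independent of the action and interpolation variables. It follows that

$$
X=\sum_{k,l}\lambda_k\big(\xi_{k,l}\tilde Y_{k,l}+\Delta\tilde Y_{k,l}^2\big),\qquad
X'=\sum_{k,l}\lambda_k\big(\xi''_{k,l}\tilde Y'_{k,l}+\Delta(\tilde Y'_{k,l})^2\big)
$$

are i.i.d. given $\mathcal F_n$. Put

$$
S^2=\sum_{k,l}\lambda_k^2\big(\tilde Y_{k,l}^2+\chi^2(\tilde Y'_{k,l})^2\big),\qquad
Q=\sum_{k,l}\big(\tilde Y_{k,l}^2+(\tilde Y'_{k,l})^2\big).
$$

Now condition on the action and interpolation variables, and suppose that $\mathcal U$ holds. By (16), $y_t$ is at least $X-\chi X'$ minus three errors.

- The old momentum is at most $e^{-\log^2t}t^2f_n$. This is at most $\varepsilon S$, because $S\ge f_n\alpha_t/m_t$.
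- The changes in the coefficients of the noise form a martingale whose squared increment bounds sum to at most $C\varepsilon^2S^2$. By Azuma's inequality, its absolute value is at most $\varepsilon S\log t$, except with probability $t^{-2}$.
- The changes in the terms containing $\Delta$ total at most $C\varepsilon S\sqrt Q$, by Cauchy–Schwarz.

Under the same conditioning, Lemma 3 bounds the density of $X-\chi X'$ by $C/S$. Finally, $\mathbb E[Q\mid\mathcal F_n]\le C\log^6t$. Combining these estimates gives

$$
\mathbb P(y_t>0\mid\mathcal F_n)\ge\mathbb P(X>\chi X'\mid\mathcal F_n)-C\kappa_t\log^8t.
\tag{18}
$$

**Step 4: the comparison variable favors the best arm.** Given the action variables, $X$ has a symmetric unimodal density with a nonnegative center. Hence its density $\varphi$ given $\mathcal F_n$ satisfies $\varphi(z)\ge\varphi(-z)$ for $z\ge0$. So $\psi(z)=\mathbb E[\operatorname{sign}X\mid |X|=z]$ is nonnegative.

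Split according to which of $|X|$ and $\chi|X'|$ is larger, and exchange $X$ and $X'$ in the second case. This gives

$$
\mathbb E\operatorname{sign}(X-\chi X')
=\mathbb E\Big[\psi(|X|)\big(\mathbf 1\{|X|>\chi|X'|\}-\mathbf 1\{\chi|X|>|X'|\}\big)\Big]\ge0,
$$

since $\chi<1$. Thus $\mathbb P(X>\chi X'\mid\mathcal F_n)\ge1/2$.

**Step 5: convergence.** By Steps 1–4, almost surely

$$
\mathbb E[s_t\mid\mathcal F_{t-w_t}]\ge-C\kappa_t\log^8t\qquad\text{for all large }t.
$$

The series $\sum_t\eta_t\kappa_t\log^8t$ converges, because $2a-b>1$. Since $\nu<0$, Lemma 2 summed over dyadic blocks shows that $\sum_t\eta_t(s_t-\mathbb E[s_t\mid\mathcal F_{t-w_t}])$ converges almost surely. Therefore $\inf_tx_t>-\infty$ almost surely.

By (17), Step 1 and Borel–Cantelli, the following holds almost surely for every integer $M$: for all large $t$, $|x_t|\le M$ implies $s_t=1$. Take $M>|\inf_tx_t|$. Since $h_t\to0$ and $\sum_th_t=\infty$, we get $\liminf_tx_t\ge M$. Hence $x_t\to\infty$. ∎

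## C Proof of Theorem 3

Let $\epsilon=N^{-1/4}$ and $\theta_0=0$. The problem has two equally likely initial states.

- In the first state there are two actions, with rewards $1$ and $0$. The first action has probability $\pi(\epsilon\theta)$, with $\pi$ as in Appendix B.
- In the second state the action is an angle $\phi$, with density proportional to $e^{\cos(\phi-\theta)}$. The reward is uniform on $[-1,1]$ and independent of the action, so both baselines are zero there.

The rewards and the first two log-policy derivatives are bounded by one, and $J'(\theta)=\frac\epsilon2f(\epsilon\theta)$.

Since $a>b$, we have $\eta_{t-1}\le C\alpha_t$, and so $|v_t|\le C$. A trajectory from the first state has $|g|\le\epsilon$ and $|B|\le\epsilon^2$. Let $Z_t$ be the contribution to $v_t$ of the second-state trajectories in $I_t$. By (4),

$$
|v_t-Z_t|\le C\big(\epsilon+e^{-\log^2t}\big).
$$

Write $\omega$ for the action minus the parameter at which it was drawn. Its law on the circle does not depend on that parameter. In the second state,

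$$
g=R\sin\omega,\qquad B=R(\sin^2\omega-\cos\omega).
$$

The direction $s_{k-1}$ of the preceding step can be absorbed into the symmetric reward. Hence $Z_t$ is symmetric and independent of $\mathcal F_{t-w_t}$.

Given the states and the angles $\omega$, the variable $Z_t$ is a linear combination of independent uniform variables. Apply Hoeffding's inequality to the gradient samples of the last $\lfloor1/\alpha_t\rfloor$ iterations. It shows that the conditional variance of $Z_t$ is at least $c\alpha_t/m_t$, except with probability $e^{-cm_t/\alpha_t}$. By Lemma 3, for all $t$ beyond a constant,

$$
\mathbb E|s_t-\operatorname{sign}Z_t|\le C\epsilon\sqrt{m_t/\alpha_t}+Ct^{-2}.
$$

Apply Lemma 2 to $\operatorname{sign}Z_t$ on dyadic blocks. Since $\nu\le0$ and $N\asymp T^{1+\mu}$,

$$
\begin{aligned}
\mathbb E\max_{t\le T}|\theta_t|
&\le C\log^2(2T)+C\epsilon\sum_{t<T}\eta_t\sqrt{m_t/\alpha_t}\\
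&\le C\log^2(2T)+C\epsilon\,T^{\nu+(1+\mu)/2}\le\frac C\epsilon.
\end{aligned}
$$

With probability at least $1/2$, all iterates thus satisfy $|\epsilon\theta_t|\le2C$. On this event, $\min_{t\le T}J'(\theta_t)\ge\frac\epsilon2f(2C)$. ∎

Corollary 1 follows from Theorem 3 if $2a-b\ge1$. Otherwise it follows from Theorem 1(a), applied to the arm of $\mathcal M$ with mean zero.

## D Proof of Remark 3

For each variant, the forced run stays on the line of Lemma 1, and (5) holds by the same argument. At large deep times, (3) is replaced by

$$
u_t=(1-\alpha_t)\frac{q_{t-1}}{q_t}u_{t-1}+\alpha_t\,\omega_t(s_{t-1})\,\bar\xi_t+O(q_t).
$$

For the three variants, $\omega_t(s)$ equals, respectively,

$$
1,\qquad \exp\Big(-\frac{s(1-\alpha_t)h_{t-1}}{\alpha_t}\Big),\qquad \frac{1-(1-\alpha_t)e^{sh_{t-1}}}{\alpha_t}.
$$

Under the stated conditions and for large $t$,

$$
c\le\omega_t(1)\le\omega_t(-1)\le C,\qquad \omega_t(s)/\omega_{t+1}(s)=1+O(1/t).
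$$

Define $\tilde u_t=u_t/\omega_{t+1}(s_t)$, which has the same sign as $u_t$. The ordering of $\omega_{t+1}(\pm1)$ gives $\tilde u_t=\max_su_t/\omega_{t+1}(s)$. Choosing $s=s_{t-1}$ yields

$$
\tilde u_t\ge\frac{\omega_t(s_{t-1})}{\omega_{t+1}(s_{t-1})}\Big[(1-\alpha_t)\frac{q_{t-1}}{q_t}\tilde u_{t-1}+\alpha_t\bar\xi_t\Big]-Cq_t.
$$

Since $1/t=o(\eta_t)$, the sequence $\tilde u_t$ satisfies (6) with

$$
N_t=\alpha_t\bar\xi_t,\qquad P_t=\zeta_t\bar\xi_t+O(t^{-3-\mu}).
$$

The predictable coefficient $\zeta_t=O(\alpha_t/t)$ satisfies (7). Because $b\le a$, the variance of $N_t$ is still of order $\alpha_t\sigma_t^2$. Steps 3–5 of Appendix A use only these properties and (5).

Step 6 also applies. Every draw at iteration $t$ has $q\le Cq_t$. The new term in each update is a predictable multiple of one batch average of $R-\beta$, so Assumption 2 allows it to be nonnegative. ∎

## E Supplemental Lemmas

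**Lemma 2.** *Let $V_t$ be $\mathcal F_t$-measurable, with $|V_t|\le2$ and $\mathbb E[V_t\mid\mathcal F_{t-w_t}]=0$. For large $M$,*

$$
\mathbb E\max_{M\le k<2M}\Big|\sum_{t=M}^k\eta_tV_t\Big|\le CM^\nu\log M.
$$

*Proof.* Put $w=w_{2M}$, which is at most $M$ for large $M$. Split $[M,2M)$ into residue classes modulo $w$. Within each class, the summands are martingale differences, and there are at most $2M/w$ of them. Doob's inequality bounds the expected maximum in one class by $C\eta_M\sqrt{M/w}$. Summing over the classes gives $C\eta_M\sqrt{Mw}\le CM^\nu\log M$. ∎

**Lemma 3.** *Let $X$ be a linear combination of independent symmetric log-concave variables, with standard deviation $S>0$. Its density is even, nonincreasing on $[0,\infty)$ and at most $1/S$. Moreover, $\mathbb P(|X|\le hS)\ge3h/8$ for $0\le h\le2$.*

*Proof.* Convolution preserves symmetry and log-concavity. A log-concave density on $\mathbb R$ with unit variance is at most one (Lovász and Vempala, 2007, Lemma 5.5). The function $h\mapsto\mathbb P(|X|\le hS)$ is concave and vanishes at zero. By Chebyshev's inequality, it is at least $3/4$ at $h=2$. ∎

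The last lemma collects two published results.

**Lemma 4.** *Let $X_1,\dots,X_n$, $n\ge2$, be martingale differences with $|X_k|\le M$. Let $V$ be the sum of their conditional variances.*

*(a) (Freedman, 1975.) If $V\le S^2$ almost surely, then for $y>0$,*

$$
\mathbb P\Big(\sum_kX_k\ge y\Big)\le\exp\Big(-\frac{y^2}{2(S^2+My)}\Big).
$$

*(b) (Bolthausen, 1982, Theorem 2.) If $V=S^2$ almost surely for a constant $S>0$, then*

$$
\sup_y\Big|\mathbb P\Big(\sum_kX_k\le yS\Big)-\Phi(y)\Big|\le C_M\frac{n\log n}{S^3},
$$

*where $\Phi$ is the standard normal distribution function and $C_M$ depends only on $M$.*
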